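\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Memoryless Strategies in Finite-State\\ Reachability Games via Last Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memoryless Strategies via Last Visits}
\institute{}
\maketitle

\begin{abstract}
In a concurrent stochastic reachability game, Max tries to reach a target and
Min tries to prevent this. Suppose that the states and Min's actions are finite
in number and that Max has countably many actions. Then, for every $\eps>0$, a
single memoryless Max strategy is $\eps$-optimal everywhere and optimal
wherever an optimal strategy exists. This theorem is due to Kiefer, Mayr,
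Shirmohammadi and Totzke~\cite{KMST} and, for finitely many Max actions, to
Bordais, Bouyer and Le Roux~\cite{BBL}. We give a short, self-contained proof.
It removes Max's memory one state at a time, by conditioning on the last visit
to that state.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
In the stochastic games of Shapley~\cite{Shapley}, two players repeatedly pick
actions at the same time, and the pair of actions determines the distribution
of the next state. Under a \emph{reachability objective}, one player (Max)
wants the play to hit a target, and the other (Min) wants it not to. A basic
question is whether Max can do with a \emph{memoryless} strategy, which looks
only at the current state.

With finitely many states and actions, Everett~\cite{Everett} showed that Max
has memoryless $\eps$-optimal strategies for all $\eps>0$, although he may have
no optimal strategy. Bordais, Bouyer and Le Roux~\cite[Theorem~28]{BBL} showed
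that such a strategy can in addition be made optimal from each state where
optimal play is possible. They use the fixed-point characterization of the
value, a nested fixed-point construction, and end components of Markov decision
processes.

Kiefer, Mayr, Shirmohammadi and Totzke~\cite[Theorem~9]{KMST} found a simpler
proof, which also allows countably many Max actions. They derive optimal safety
strategies from a martingale lemma, prove that value iteration converges, and
obtain $\eps$-optimal reachability strategies from ``leaky'' games. Then they
rank the states that admit optimal strategies by their distance to the target,
and join the two constructions through three auxiliary games.

\paragraph{Our contribution.}
We prove the theorem of~\cite{KMST} under the same assumptions: finitely many
states, finitely many Min actions and countably many Max actions. The proof
needs no martingales, value iteration, rankings, end components, compactness
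or determinacy, and it takes no result on games from the literature.

The main observation concerns a single state~$s$. Almost every winning play
from~$s$ has a last visit to~$s$. So what matters is Max's chance of winning
\emph{given that the play does not come back to~$s$}. If Max can guarantee
winning probability~$x>0$, then some strategy keeps this conditional chance at
least~$x$. He can restart that strategy at every visit to~$s$, and then he
needs no memory at~$s$ (Section~\ref{sec:last}). Hence his choice at~$s$ can be
fixed. This is free if he has an optimal strategy from~$s$, and arbitrarily
cheap otherwise (Section~\ref{sec:fix}). The theorem follows by fixing all
states, the free ones first (Section~\ref{sec:main}). Thus one lemma replaces
the separate constructions for optimal and $\eps$-optimal play.

\section{Preliminaries}

Let $\dist(Y)$ denote the probability distributions on a countable set~$Y$. For
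$\mu\in\dist(Y)$ and bounded $f\colon Y\to\mathbb R$, put
$\sca{\mu}{f}=\sum_y\mu(y)f(y)$.

\subsection*{Games}
A \emph{game} has a finite set~$S$ of states. Each state~$s$ has a nonempty
countable set $A(s)$ of Max actions and a nonempty finite set $B(s)$ of Min
actions. Let $Z$ consist of the triples $(s,a,b)$ with $a\in A(s)$ and
$b\in B(s)$. Each triple has a successor distribution $p(s,a,b)\in\dist(S)$.
For a \emph{mixed action} $\alpha\in\dist(A(s))$, put
$p(s,\alpha,b)=\sum_a\alpha(a)\,p(s,a,b)$.

To record the choices that we have already made for Max, we let a game also
specify a nonempty set $X(s)\subseteq\dist(A(s))$ of \emph{allowed} mixed
actions for each state. The games of~\cite{KMST} have $X(s)=\dist(A(s))$. To
\emph{fix $s$ to~$\alpha$}, where $\alpha\in X(s)$, is to replace $X(s)$ by
$\{\alpha\}$.

\subsection*{Strategies and Plays}
A \emph{play} is an element of~$Z^\omega$. A \emph{history} is a word $wt$ with
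$w\in Z^*$ and $t\in S$; we identify it with the event that the play begins
with~$w$ and then is in state~$t$. A Max strategy~$\sigma$ picks
$\sigma(wt)\in X(t)$ for each history~$wt$, and a Min strategy~$\pi$ picks
$\pi(wt)\in\dist(B(t))$. A strategy is \emph{memoryless} if its pick depends
on~$t$ alone. For $w\in Z^*$, the \emph{continuation} $\sigma[w]$ is the
strategy $h\mapsto\sigma(wh)$, and likewise for~$\pi[w]$.

Let $\prob_{s,\sigma,\pi}$ be the law of the play that starts in~$s$ when, at
each history, the two actions are drawn independently from $\sigma$ and~$\pi$
and the next state is drawn from~$p$. Conditioned on a history~$wt$ of positive
probability, the part of the play after~$w$ has law
$\prob_{t,\sigma[w],\pi[w]}$.

\subsection*{Objective and Optimality}
As usual, we merge the target states into one state~$\top$, which is a sink:
$p(\top,a,b)(\top)=1$ for all $a,b$. Let $R$ be the event that the play
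visits~$\top$. The \emph{guarantee} of a Max strategy~$\sigma$ and the
\emph{value} are
\[
 g_\sigma(s)=\inf_\pi\prob_{s,\sigma,\pi}(R)
 \qquad\text{and}\qquad
 \val(s)=\sup_\sigma g_\sigma(s)\,.
\]
(In the games of~\cite{KMST} the supremum and the infimum can be exchanged, but
we never use this.) For $\eps\ge0$, the strategy~$\sigma$ is
\emph{$\eps$-optimal from~$s$} if $g_\sigma(s)\ge\val(s)-\eps$. It is
\emph{optimal from~$s$} if $g_\sigma(s)=\val(s)$.

We record two standard facts, with proofs.

\begin{lemma}\label{lem:step}
Let $\sigma$ be a Max strategy and $s$ a state. Then
\begin{equation}\label{eq:step}
 g_\sigma(s)\ =\ \min_{b\in B(s)}\ \sum_{a\in A(s)}\sum_{t\in S}
   \sigma(s)(a)\;p(s,a,b)(t)\;g_{\sigma[(s,a,b)]}(t)\,.
\end{equation}
Moreover, if $g_\sigma(s)=0$, then $\prob_{s,\sigma,\pi}(R)=0$ for some~$\pi$.
\end{lemma}
\begin{proof}
Conditioning on the first step gives ``$\ge$''. For ``$\le$'', Min plays a
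minimizing~$b$, and after each history $(s,a,b)t$ she continues with a reply
that comes arbitrarily close to the infimum $g_{\sigma[(s,a,b)]}(t)$.

If $g_\sigma(s)=0$, let Min play at each history~$wt$ an action that attains
the minimum in~\eqref{eq:step} for $\sigma[w]$ and~$t$. By induction, every
history~$wt$ of positive probability has $g_{\sigma[w]}(t)=0$, and so
$t\ne\top$. \qed
\end{proof}

\section{Last Visits}\label{sec:last}

The following lemma is the core of the proof. It says that Max needs no memory
at the state where the play starts.

\begin{lemma}\label{lem:restart}
For every state~$s$ and Max strategy~$\sigma$, there is a Max
strategy~$\sigma^*$ with $g_{\sigma^*}(s)\ge g_\sigma(s)$ that picks the same
mixed action at all histories ending in~$s$.
\end{lemma}
\begin{proof}
Put $x=g_\sigma(s)$. We may assume $x>0$ and $s\ne\top$, since otherwise any
memoryless strategy will do. In this proof all plays start in~$s$, and we drop
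the subscript~$s$. Strategies may be defined arbitrarily on histories that
avoid~$s$.

An \emph{excursion} is a history that starts in~$s$ and does not visit~$s$
again. By cutting at the latest visit, every history that visits~$s$ is
uniquely of the form~$wh$, with $w\in Z^*$ and $h$ an excursion. Let $N$ be the
event that the play never returns to~$s$. For strategies $\rho$ of Max and
$\pi$ of Min, put
\[
 q(\rho,\pi)=\prob_{\rho,\pi}(R\mid N)\,,
 \qquad\text{with } q(\rho,\pi)=0 \text{ if } \prob_{\rho,\pi}(N)=0\,.
\]
Choices made from the first return on do not affect the probabilities of $N$
and $R\cap N$. So $q(\rho,\pi)$ depends only on what $\rho$ and~$\pi$ pick at
excursions.

For $w\in Z^*$, let $L_w$ be the event that the play begins with~$ws$ and this
is its last visit to~$s$. These events partition the plays that visit~$s$
finitely often, which include almost all plays in~$R$, as $\top$ is a sink. If
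$L_w$ has positive probability, then $w$ avoids~$\top$, and conditioning
on~$ws$ gives $\prob_{\rho,\pi}(R\mid L_w)=q(\rho[w],\pi[w])$. Therefore, for
all $\rho$ and~$\pi$,
\begin{equation}\label{eq:last}
 \prob_{\rho,\pi}(R)\ =\ \sum_{w\in Z^*}\prob_{\rho,\pi}(L_w)\;
   q(\rho[w],\pi[w])\,.
\end{equation}

\emph{Step 1: some $\rho$ satisfies $q(\rho,\pi)\ge x$ for all~$\pi$.}
Otherwise every~$\rho$ has a reply~$\pi_\rho$ with $q(\rho,\pi_\rho)<x$. Let
Min, at each visit to~$s$, switch to the reply to the current continuation
of~$\sigma$. That is, put $\pi(wh)=\pi_{\sigma[w]}(h)$ for all $w\in Z^*$ and
excursions~$h$. Then $q(\sigma[w],\pi[w])<x$ for all~$w$. The weights
in~\eqref{eq:last} sum to at most~$1$, and $x>0$, so
$\prob_{\sigma,\pi}(R)<x$. This contradicts $x=g_\sigma(s)$.

\smallskip
\emph{Step 2: restart this $\rho$ at each visit to~$s$.}
Put $\sigma^*(wh)=\rho(h)$ for all $w\in Z^*$ and excursions~$h$. Then
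$\sigma^*$ always picks $\rho(s)$ at~$s$, and
$q(\sigma^*[w],\pi[w])=q(\rho,\pi[w])\ge x$ for all $w$ and~$\pi$.
By~\eqref{eq:last},
\[
 \prob_{\sigma^*,\pi}(R)\ \ge\ x\cdot
 \prob_{\sigma^*,\pi}(s\text{ is visited finitely often})\,.
\]

\emph{Step 3: the last probability is~$1$.}
For every~$\pi$ we have $q(\sigma^*,\pi)>0$ and hence
$\prob_{\sigma^*,\pi}(R)>0$. So $\delta=g_{\sigma^*}(s)$ is positive, by
Lemma~\ref{lem:step}. Since $\sigma^*$ starts afresh at~$s$, the conditional
probability of~$R$ given any history~$ws$ of positive probability is at
least~$\delta$. The event~$V_n$ that $s$ is visited at least $n$ times is a
disjoint union of histories ending in~$s$, so
\[
 \prob_{\sigma^*,\pi}(R\cap V_n)\ \ge\ \delta\cdot\prob_{\sigma^*,\pi}(V_n)\,.
\]
The left side tends to~$0$ as $n\to\infty$, because almost all plays in~$R$
visit~$s$ finitely often. Hence $\prob_{\sigma^*,\pi}(V_n)\to0$, as required.
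\qed
\end{proof}

\begin{example}
In the snowball game (see \cite[Example~4]{KMST}), Max hides or runs at~$s$,
while Min waits or throws. The pair (hide,~wait) stays in~$s$, the pair
(run,~throw) leads to a losing sink, and the other two pairs lead to~$\top$.
Let $\rho$ run with probability~$y$ in the first step. Then
$\inf_\pi q(\rho,\pi)$ is $1-y$ if $y>0$, and it is $0$ if $y=0$. These are
exactly the guarantees of the restarted strategies. The convention that $q=0$
when the return is certain is what rules out hiding forever. \qed
\end{example}

\section{Fixing One State}\label{sec:fix}

Next we bound what fixing a state costs in plays that start anywhere.

\begin{lemma}\label{lem:fix}
Let $\eta\ge0$, and suppose that Max has an $\eta$-optimal strategy from~$s$.
Then $s$ can be fixed so that, for every Max strategy~$\sigma$ of the old game,
some Max strategy~$\sigma'$ of the new game satisfies
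$g_{\sigma'}(t)\ge g_\sigma(t)-\eta$ for all $t\in S$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:restart}, some strategy~$\sigma^*$ is $\eta$-optimal from~$s$
and always picks the same mixed action at~$s$. Fix $s$ to that action. Let
$\sigma'$ follow~$\sigma$ before the first visit to~$s$, and then forget the
past and follow~$\sigma^*$.

Take a state~$t$, a Min strategy~$\pi$ and $\delta>0$. Let $\pi'$ follow~$\pi$
before the first visit to~$s$. If that visit occurs at history~$ws$, let $\pi'$
continue with a reply that holds $\sigma[w]$ to a winning probability of at
most $\val(s)+\delta$; there is one, as $g_{\sigma[w]}(s)\le\val(s)$. The pairs
$(\sigma',\pi)$ and $(\sigma,\pi')$ agree on histories that avoid~$s$. So,
from~$t$, they give the same probability~$k$ of visiting~$s$, and the same
probability~$c$ of visiting~$\top$ but not~$s$. Thus
\[
 \prob_{t,\sigma',\pi}(R)\ \ge\ c+k\,(\val(s)-\eta)\,,
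 \qquad
 \prob_{t,\sigma,\pi'}(R)\ \le\ c+k\,(\val(s)+\delta)\,.
\]
Hence $\prob_{t,\sigma',\pi}(R)\ge g_\sigma(t)-\eta-\delta$, and $\pi$ and
$\delta$ were arbitrary. \qed
\end{proof}

\section{Optimal Reachability}\label{sec:main}

With $X(s)=\dist(A(s))$ for all~$s$, the following is \cite[Theorem~9]{KMST}.

\begin{theorem}\label{thm:main}
In a game with finitely many states, finite Min action sets and countable Max
action sets, let $S_0$ be the set of states from which Max has an optimal
strategy. For every $\eps>0$, some memoryless Max strategy is optimal from each
state in~$S_0$ and $\eps$-optimal from each state in~$S$.
\end{theorem}
\begin{proof}
\emph{Step 1: fix the states in~$S_0$.}
Apply Lemma~\ref{lem:fix} with $\eta=0$ to these states, one after the other.
Each application only removes Max strategies, and for each removed strategy one
remains that is at least as good from every state. So $\val$ and~$S_0$ never
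change. We may therefore assume that $X(s)=\{\alpha_s\}$ for all $s\in S_0$.

For $s\in S_0$ and $b\in B(s)$, write $\mu_{s,b}=p(s,\alpha_s,b)$.
Apply~\eqref{eq:step} to a strategy that is optimal from~$s$. Its continuations
guarantee at most $\val(t)$ from any state~$t$, and strictly less if
$t\notin S_0$. Hence
\begin{equation}\label{eq:sub}
 \sca{\mu_{s,b}}{\val}\ \ge\ \val(s)\,,
\end{equation}
with strict inequality if $\mu_{s,b}(S_0)<1$. There are finitely many pairs
$(s,b)$, so after decreasing~$\eps$ we may assume that
\begin{equation}\label{eq:gap}
 \sca{\mu_{s,b}}{\val}\ \ge\ \val(s)+\eps
 \qquad\text{whenever }\mu_{s,b}(S_0)<1\,.
\end{equation}

\emph{Step 2: fix the other states.}
Apply Lemma~\ref{lem:fix} to them in turn with $\eta=\eps/|S|$. Its hypothesis
holds because $\eta>0$, and each application lowers every value by at
most~$\eta$. In the end Max has a single strategy~$\tau$ left, and it is
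memoryless. Returning to the game of Step~1, we conclude that the loss
$d=\val-g_\tau$ satisfies $0\le d\le\eps$ on~$S$.

\smallskip
\emph{Step 3: the loss is zero on~$S_0$.}
Suppose that the maximum~$m$ of~$d$ on~$S_0$ is positive, and let
$D=\{s\in S_0\mid d(s)=m\}$. Note that $\top\notin D$. Let $s\in D$. As $\tau$
is memoryless, \eqref{eq:step} gives an action~$b$ with
$g_\tau(s)=\sca{\mu_{s,b}}{g_\tau}$. Then
\[
 \sca{\mu_{s,b}}{\val}\ \le\ g_\tau(s)+\eps\ <\ \val(s)+\eps\,,
\]
so $\mu_{s,b}(S_0)=1$ by~\eqref{eq:gap}. By~\eqref{eq:sub} we have
$\sca{\mu_{s,b}}{d}\ge d(s)=m$. Since $d\le m$ on~$S_0$, this forces
$\mu_{s,b}(D)=1$.

Max has no choice in~$D$, so with these actions Min keeps the play in~$D$
forever, against every Max strategy. Thus $\val=0$ on~$D$. But
$\val\ge d=m>0$ on~$D$, a contradiction. \qed
\end{proof}

Because the sets $X(s)$ are arbitrary, the memoryless strategy can be assembled
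from the mixed actions of a given strategy.

\begin{corollary}\label{cor:dom}
Under the assumptions of Theorem~\ref{thm:main}, for every Max
strategy~$\sigma$ there is a memoryless~$\tau$ with $g_\tau(s)\ge g_\sigma(s)$
and $\tau(s)\in\{\sigma(ws)\mid w\in Z^*\}$ for all $s\in S$.
\end{corollary}
\begin{proof}
Apply the theorem with $X(s)=\{\sigma(ws)\mid w\in Z^*\}$ and with $\eps$ below
all positive differences $\val(s)-g_\sigma(s)$ in that game. States where the
difference is zero lie in~$S_0$. \qed
\end{proof}

\section{Conclusion and Related Work}

The identity~\eqref{eq:last} removes Max's memory at one state, and repeating
this removes it everywhere. We used the finiteness of Min's action sets only
for Lemma~\ref{lem:step} and for~\eqref{eq:gap}, and the finiteness of~$S$ only
in Section~\ref{sec:main}. The theorem fails if either assumption is omitted
\cite[Examples~10 and~11]{KMST}. Ours is an existence proof: unlike~\cite{BBL},
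it does not provide a procedure for computing $S_0$ or the strategy.

Several of its ingredients have precedents. Both \cite{BBL} and~\cite{KMST}
split the states into $S_0$ and its complement and choose $\eps$ below the
least increase in value that a Min action can cause; we took~\eqref{eq:gap}
from there. Induction on the states of a recursive game goes back to
Everett~\cite{Everett}; see also Orkin~\cite{Orkin}. Fixing states one after
another while adding up small losses is Ornstein's technique for countable
Markov decision processes~\cite{Ornstein}. Gimbert and Zielonka~\cite{GZ} split
plays at the visits to one state to obtain memoryless strategies in turn-based
games. When $s$ is the only non-absorbing state, $q$ is the familiar expected
payoff conditional on absorption; see, e.g., \cite[Lemma~10]{ABH}. The last
step of the proof of Theorem~\ref{thm:main} is the usual maximum principle.
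What we have not found in earlier work is the use of~\eqref{eq:last} to fix a
state of a concurrent game with no loss at that state, whether or not the
guarantee in question is the value.

Flesch, Predtetchinski and Sudderth~\cite{FPS} proved a closely related result
for positive stochastic games with finitely many states and Min actions: if Max
has an optimal strategy, then he has a stationary one. For $\eps$-optimality
alone, with finitely many states and actions, Chatterjee, de Alfaro and
Henzinger~\cite{CdAH} gave an elementary proof by value iteration.

Brice et al.~\cite{Team} consider finite games in which Max is a team whose
members randomize independently, and histories record only the states. By two
different arguments they show that memoryless strategies suffice for exceeding
a threshold strictly and for winning almost surely. In our model, where actions
are observed, such a team corresponds to letting $X(s)$ be the set of product
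distributions. Corollary~\ref{cor:dom} then shows that whatever the team can
guarantee, it can guarantee without memory.

\end{document}
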